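# Optimal Learning of Quantum Boltzmann Machines without Thermalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum Boltzmann machines are usually trained by preparing the Gibbs state of the current model at every step, which is intractable at low temperature. We analyze a quantum form of contrastive divergence that replaces this state with a copy of the data pushed through a short run of a Gibbs sampler. The resulting gradient is biased, and we control its direction without bounding its bias. For well-specified, fully visible machines on any interaction graph of bounded degree, we prove that training converges from every initialization, at every temperature and for every positive run length. When these quantities are fixed, $O(n/\varepsilon^2+n^5)$ copies and polynomial time suffice to learn an $n$-qubit machine to Euclidean error $\varepsilon$. The term $n/\varepsilon^2$ is minimax optimal. To our knowledge, no polynomial-time method was known to reach the rate $\varepsilon^{-2}$ at low temperature on general graphs of bounded degree. We also show that the quantum log-partition function is strongly convex with a modulus independent of $n$.

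## 1 Introduction

Energy-based models are flexible because they need not be normalized. The price is paid during training, when the data must be compared with samples from the model. Consider a quantum Boltzmann machine (Amin et al., 2018; Kieferová and Wiebe, 2017), that is, a family of $n$-qubit states

$$\rho_\theta=e^{-H_\theta-\Psi(\theta)},\qquad H_\theta=\sum_{a=1}^m\theta_aE_a,\qquad \Psi(\theta)=\log\operatorname{tr}e^{-H_\theta},$$

where the $E_a$ are known, distinct, non-identity Pauli strings. The inverse temperature is absorbed into $\theta$. Given copies of $\rho=\rho_{\theta^*}$, the natural method is gradient descent on the relative entropy, whose gradient has coordinates

$$\operatorname{tr}(E_a\rho)-\operatorname{tr}(E_a\rho_\theta).\tag{1}$$

The second term is called the *negative phase*. Coopmans and Benedetti (2024) show that polynomially many preparations of $\rho_\theta$ are enough for training. However, a single preparation can be NP-hard, even for classical models of bounded degree (Sly and Sun, 2014).

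The classical remedy is *contrastive divergence* (Hinton, 2002), which starts a Markov chain at the data and stops it early. Hyvärinen (2006) relates the single-site version to pseudo-likelihood. For general chains, Jiang et al. (2018) and Glaser et al. (2024) obtain rates when the run is long enough for strong convexity to dominate the bias. Their conditions involve the mixing rate, so they can require exponentially long runs at low temperature. Contrastive training has also been proposed for quantum models of classical data (Demidik et al., 2025). We know of no convergence guarantee for quantum data without a mixing assumption.

A second line of research, *Hamiltonian learning*, designs dedicated estimators of $\theta^*$. Anshu et al. (2021) obtain polynomial sample complexity on lattices, without an efficient algorithm. Haah et al. (2022) solve the high-temperature case and show that Euclidean error $\varepsilon$ requires $\Omega(n/\varepsilon^2)$ copies. At an arbitrary inverse temperature $\beta$, Bakshi et al. (2024) give an algorithm for bounded-degree graphs whose cost is polynomial in $n$ and $(1/\varepsilon)^{2^{O(\beta)}}$. Narayanan (2024) lowers this exponent to $O(\beta^2)$. Chen, Anshu and Nguyen (2025) reach $\varepsilon^{-2}$ up to logarithms on lattices, but their dependence on $\varepsilon$ is much worse on general graphs.

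These works leave two questions open. Can a quantum Boltzmann machine be trained without thermalizing it? Is the parametric rate attainable in polynomial time at every temperature on every graph of bounded degree? We answer both positively with one algorithm.

Our starting point comes from performative learning. Cyffers et al. (2024) represent parameter-dependent data as a push-forward of a fixed distribution. They then replace the usual smallness condition on the shift with a sign condition. Their theorems do not apply to our setting, but this viewpoint does, and it leads to three contributions.

**(i) The negative phase as a push-forward.** We model the negative phase as the image of the data under a channel that fixes $\rho_\theta$. Every such channel shifts the data in a favorable direction, and we quantify this with a quadratic form (Theorem 1).

**(ii) Monotonicity at every temperature.** For an efficiently implementable sampler, we bound this form from below. Near $\theta^*$, the constant is independent of $n$ and of the mixing time (Theorem 2). This is the main technical result.

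**(iii) Optimal Hamiltonian learning.** We deduce that contrastive divergence reaches the minimax rate after a polynomial burn-in (Theorem 3). We also obtain dimension-free strong convexity of $\Psi$ (Theorem 4).

## 2 Push-forward Model for the Negative Phase

In this section the sampler is arbitrary. Section 2.1 introduces the model and determines the direction of the shift. Section 2.2 turns it into an algorithm.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_p$ for Schatten norms, and $\langle X,Y\rangle=\operatorname{tr}(X^\dagger Y)$. For the current parameter $\theta$, we set

$$v=\theta-\theta^*,\quad H=H_{\theta^*},\quad G=H_\theta,\quad V=G-H,\quad \sigma=\rho_\theta,\quad \Omega=\rho^{1/2}.$$

### 2.1 The Push-forward Model

**Assumption 1 (Push-forward Negative Phase).** The negative phase is evaluated in the state $K_\theta(\rho)$, where $K_\theta$ is a quantum channel with $K_\theta(\rho_\theta)=\rho_\theta$.

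Substituting this state in (1) gives the *contrastive gradient*

$$g_a(\theta)=\operatorname{tr}\big[E_a(\rho-K_\theta(\rho))\big].$$

Following $-g$ is repeated gradient descent, in the sense of Perdomo et al. (2020), on the decoupled risk $(\theta,\theta')\mapsto\operatorname{tr}[H_{\theta'}(\rho-K_\theta(\rho))]$. As in Cyffers et al. (2024), the positive class is fixed and the negative class is moved by the deployed parameter. In their model, what matters is the sign of the score $\theta^T\Pi\theta$ gained through the shift $\Pi\theta$. The corresponding quantity here is $\operatorname{tr}[V(\rho-K_\theta(\rho))]$, and its sign is always the right one.

**Theorem 1 (Direction of the Shift).** *Under Assumption 1, let $\widetilde K(X)=\sigma^{-1/4}K_\theta(\sigma^{1/4}X\sigma^{1/4})\sigma^{-1/4}$. Then*

$$\langle\theta-\theta^*,g(\theta)\rangle\ \ge\ 1-\langle\Omega,\widetilde K\Omega\rangle\ \ge\ 0 .$$

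*Proof.* The function

$$h(z)=\operatorname{tr}\Big[\sigma^{-z/2}\rho^z\sigma^{-z/2}\,K_\theta\big(\sigma^{z/2}\rho^{1-z}\sigma^{z/2}\big)\Big]$$

is entire and bounded on the strip $0\le\operatorname{Re}z\le1$.

For $z=it$, the first factor is unitary and the argument of $K_\theta$ has trace norm one. Channels contract the trace norm, so $|h(it)|\le1$.

For $z=1+it$, we have $h(z)=\operatorname{tr}[\sigma^{-it/2}\rho^{1+it}\sigma^{-it/2}\,T(U)]$. Here $U=\sigma^{it/2}\rho^{-it}\sigma^{it/2}$ is unitary and $T(X)=\sigma^{-1/2}K_\theta(\sigma^{1/2}X\sigma^{1/2})\sigma^{-1/2}$. The map $T$ is unital and completely positive, so $\|T(U)\|\le1$ and $|h(1+it)|\le1$.

By the three-lines theorem, $|h|\le1$ on the strip. Since $\log\rho-\log\sigma-V$ is a multiple of the identity,

$$h(0)=1,\qquad h(1/2)=\langle\Omega,\widetilde K\Omega\rangle\in\mathbb R,\qquad h'(0)=-\operatorname{tr}[V(\rho-K_\theta(\rho))]=-\langle v,g(\theta)\rangle .$$

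The function $1-\operatorname{Re}h$ is harmonic and nonnegative on the disc with center $1/2$ and radius $1/2$. For $0<x<1/2$, Harnack's inequality gives

$$1-\operatorname{Re}h(x)\ge\frac{x}{1-x}\,(1-h(1/2)).$$

Divide by $x$ and let $x\to0$. ∎

**Remark 1 (Entropy Production).** Nonnegativity alone follows from data processing, as in Spohn (1978). The quantitative bound is a channel analogue of the regularity inequalities studied by Kastoryano and Temme (2013). The interpolation step follows Beigi (2013).

### 2.2 Estimating the Contrastive Gradient

Let $S_a$ be the support of $E_a$ and let $k=\max_a|S_a|$. We use the randomized measurements of Huang et al. (2020). Given one copy of a state $\omega$, measure each qubit in an independent, uniformly random Pauli basis. If the bases match $E_a$ on $S_a$, let $\hat e_a(\omega)$ be $3^{|S_a|}$ times the product of the outcomes on $S_a$. Otherwise let it be zero. This variable has mean $\operatorname{tr}(E_a\omega)$ and second moment at most $3^k$.

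**Definition 1 (Quantum Contrastive Divergence).** Let $\Theta$ be a closed convex set containing $\theta^*$. At step $t$, take two fresh copies of $\rho$, apply $K_{\theta_t}$ to the second, measure both, and set

$$\hat g_t=\hat e(\rho)-\hat e(K_{\theta_t}(\rho)),\qquad \theta_{t+1}=\operatorname{Proj}_\Theta(\theta_t-\eta_t\hat g_t).$$

Conditionally on the past, $\hat g_t$ has mean $g(\theta_t)$ and satisfies $\mathbb E\|\hat g_t\|^2\le4\cdot3^km$. The learner needs only the push-forward operator. It never prepares $\rho_\theta$ or evaluates $\Psi$.

## 3 Training under a Short Thermal Evolution

Theorem 1 also applies to the identity channel, which learns nothing. To obtain rates, we now specify the machine and the sampler.

**Assumption 2 (Bounded Degree).** Each $E_a$ acts on at most $k$ qubits, and each qubit belongs to at most $d$ supports. The parameter set is $\Theta=[-\beta,\beta]^m$ for some $\beta\ge1$, and $\theta^*\in\Theta$.

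There is no geometric restriction, so expanders are allowed, and $\beta$ may be arbitrarily large. From now on, $C$ and the constants in $O(\cdot)$ depend only on $k$ and $d$. The value of $C$ may change from line to line.

For a matrix $X$, write $X_G(z)=e^{izG}Xe^{-izG}=\sum_\nu e^{iz\nu}X^{[\nu]}$, where $X^{[\nu]}$ is the part of $X$ that changes the eigenvalue of $G$ by $\nu$. Let $f(x)=(2\pi)^{-1/2}e^{-x^2/2}$. For each of the $3n$ single-qubit Pauli operators $A$, define

$$\tilde A_G(z)=\int_{\mathbb R}f(x-z)A_G(x)\,dx=\sum_\nu e^{iz\nu-\nu^2/2}A^{[\nu]},$$

$$L_A=\tilde A_G(i/4),\qquad M_A=\sum_\nu\frac{(L_A^\dagger L_A)^{[\nu]}}{1+e^{\nu/2}} .$$

**Assumption 3 (Short Thermal Evolution).** For some $\tau>0$, the channel is $K_\theta=e^{\tau\mathcal L_\theta}$, where

$$\mathcal L_\theta(X)=\sum_A\big(L_AXL_A^\dagger-M_AX-XM_A^\dagger\big).$$

Since $M_A+M_A^\dagger=L_A^\dagger L_A$, this is a Lindblad generator. It is a Gaussian-filter instance of the exactly detailed-balanced samplers of Chen, Kastoryano and Gilyén (2023) and Ding et al. (2025). Lemma 1 below verifies that it satisfies Assumption 1. The choice $\tau=1$ is the analogue of one Gibbs sweep.

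**Example 1 (Independent Spins).** Let $H_\theta=\sum_i\theta_iZ_i$. On diagonal states, spin $i$ flips at the rates $2e^{\pm\theta_i-4\theta_i^2}$. Hence

$$g_i(\theta)=(1-e^{-\tau\gamma_i})(\tanh\theta_i-\tanh\theta_i^*),\qquad\gamma_i=4e^{-4\theta_i^2}\cosh\theta_i .$$

The second factor is the exact gradient (1). When $\tau\gamma_i$ is small, the bias is almost as large as the gradient, yet the update still points towards $\theta_i^*$. In this example a copy of $\rho$ is a toss of $n$ independent coins, so every method needs $\Omega(n/\varepsilon^2)$ copies to reach a small error $\varepsilon$.

## 4 Monotonicity of the Contrastive Gradient

For interacting systems, the spectral gap of $\mathcal L_\theta$ can be exponentially small in $n$. Using it to bound the right-hand side of Theorem 1 would give an exponentially slow rate. The gap, however, accounts for all possible input states. Our input is itself the Gibbs state of a local Hamiltonian, and the sampler detects its mismatch with the model locally. The proof of the next result is in Appendix A.3.

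**Theorem 2 (Monotonicity at Every Temperature).** *Under Assumptions 2 and 3, there is a constant $C=C(k,d)$ such that, with $\kappa=\min\{\tau,1\}\,e^{-C\beta^6}$, every $\theta\in\Theta$ satisfies*

$$\langle\theta-\theta^*,g(\theta)\rangle\ \ge\ \frac{\kappa\,\|\theta-\theta^*\|^2}{1+\min\{n,\ n^2\|\theta-\theta^*\|^2\}} .$$

The contrastive gradient is thus strongly monotone towards $\theta^*$. Its modulus is at least $\kappa/(2n)$ everywhere, and at least $\kappa/2$ within distance $1/n$ of $\theta^*$.

**Remark 2 (General Graphs).** The proof recovers the commutators $[A,V]$ from violations of detailed balance, an idea due to Chen, Anshu and Nguyen (2025). This involves a time integral whose kernel decays at a fixed exponential rate. On a lattice, operators spread over a polynomially growing volume, so the integral is local. On an expander at low temperature, the spreading can outpace the decay. We avoid the problem by testing against matrices that evolve under $H$ along with the integrand. Up to an error that vanishes at $\theta=\theta^*$, the long-time evolution then factors out as one unitary map.

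## 5 Connection with Hamiltonian Learning

Theorem 2 makes contrastive divergence an estimator of the Hamiltonian. Its two moduli suggest using large steps first and smaller steps afterwards. The following result is proved in Appendix A.4.

**Theorem 3 (Optimal Rate in Polynomial Time).** *Under Assumptions 2 and 3, let $S=16\cdot3^km/\kappa^2$ and start from any $\theta_0\in\Theta$.*

*(a) With $\eta_t=2n/(\kappa(t+2))$, for every $T\ge1$,*

$$\mathbb E\|\theta_T-\theta^*\|^2\le\frac{n^2S}{T+1}=O\Big(\frac{n^3}{\kappa^2T}\Big).$$

*(b) Let $t_0=\lceil80n^2S\rceil$. Run (a) for $n^2(t_0+1)$ steps. Then take $\lceil40S/\varepsilon^2\rceil$ further steps of sizes $2/(\kappa(t+2))$, for $t=t_0,t_0+1,\dots$ With probability at least $19/20$, the last iterate is within $\varepsilon$ of $\theta^*$. The number of copies used is*

$$O\Big(\kappa^{-2}\Big(\frac n{\varepsilon^2}+n^5\Big)\Big).$$

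*(c) A run of $T$ steps can be implemented with $T\cdot\operatorname{poly}(n,\beta,\tau,\log T)$ gates, up to total variation error $1/20$ in the law of the iterates.*

For fixed $k,d,\beta,\tau$, part (a) gives the rate $\varepsilon^{-2}$ in polynomial time at every accuracy. The temperature affects only the constant, whereas it enters the exponent of $1/\varepsilon$ in Bakshi et al. (2024) and Narayanan (2024). For $\varepsilon\le n^{-2}$, part (b) matches the lower bound of Example 1 with no logarithmic loss. Some exponential dependence on $\beta$ is unavoidable (Haah et al., 2022).

Earlier methods keep advantages in other respects. The algorithm of Bakshi et al. needs only Pauli measurements on the data, while ours processes half of the copies coherently. On lattices, Chen, Anshu and Nguyen control each coordinate with a number of copies logarithmic in $n$, and need no burn-in.

The same inequality also describes the likelihood itself (see Appendix A.5).

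**Theorem 4 (Dimension-Free Strong Convexity).** *Under Assumption 2, $\nabla^2\Psi(\theta)\succeq e^{-C\beta^6}I$ on $\Theta$. Consequently, if computation is unrestricted, $e^{C\beta^6}n/\varepsilon^2$ copies suffice for mean squared error $\varepsilon^2$, for every $\varepsilon\in(0,1]$.*

For comparison, the modulus obtained by Anshu et al. (2021) is of order $1/n$ and holds on lattices. Haah et al. (2022) obtain a dimension-free modulus at high temperature.

## 6 Conclusion

We have treated the negative phase of a quantum Boltzmann machine as a push-forward of the data and studied the direction of the shift. One sweep of a Gibbs sampler is enough to train the machine at every temperature. After a polynomial burn-in, the rate is minimax optimal.

Theorem 4 shows that the burn-in is not needed statistically, and it would be interesting to remove it from the efficient algorithm. We have not optimized the exponent $\beta^6$. Our proofs also use that the model is well specified and fully visible, so hidden units and misspecification remain open.

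## A Supplementary Material

### A.1 Two Identities for the Sampler

Let $w(t)=1/\cosh(2\pi t)$. We use the Fourier integrals

$$\int w(t)e^{i\nu t}dt=\frac1{2\cosh(\nu/4)},\qquad\int w(t)^2e^{i\nu t}dt=\frac{\nu}{4\pi\sinh(\nu/4)} .\tag{2}$$

For real $t$, define

$$L^G_A(t)=\tilde A_G(t+i/4)=\int f(x-i/4)A_G(t+x)\,dx,\qquad\partial^G_{A,t}X=L_A^G(t)X-XL_A^G(t)^\dagger .$$

The Hilbert–Schmidt adjoint is $(\partial^G_{A,t})^*X=L_A^G(t)^\dagger X-XL_A^G(t)$. We have $L_A^G(t)^\dagger=\tilde A_G(t-i/4)$. Since $|f(x-i/4)|=e^{1/32}f(x)$, we also have $\|L_A^G(t)\|\le e^{1/32}$. Finally, $L_A^G(t)=\sigma^{1/4}\tilde A_G(t)\sigma^{-1/4}$ gives $\partial^G_{A,t}\sigma^{1/2}=0$.

A superscript $H$ denotes the same objects built from $H$. In particular, $\partial^H_{A,t}\Omega=0$.

Representations like the next one appear in Rouzé et al. (2025) and Chen and Rouzé (2025).

**Lemma 1 (Dirichlet Form).** *Let $P(X)=-\sigma^{-1/4}\mathcal L_\theta(\sigma^{1/4}X\sigma^{1/4})\sigma^{-1/4}$. Then*

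$$P=\sum_A\int w(t)\,(\partial^G_{A,t})^*\partial^G_{A,t}\,dt .$$

*In particular, $P\succeq0$, $P\sigma^{1/2}=0$, $K_\theta(\sigma)=\sigma$ and $\widetilde K=e^{-\tau P}$.*

*Proof.* Fix $A$, and write $\tilde A=\tilde A_G(0)$ and $L_t=L_A^G(t)$. By (2),

$$N:=\sigma^{-1/4}M_A\sigma^{1/4}=\sum_\nu\frac{(L_A^\dagger L_A)^{[\nu]}}{2\cosh(\nu/4)}=\int w(t)L_t^\dagger L_t\,dt .$$

So $N$ is Hermitian, and the contribution of $A$ to $P(X)$ is $NX+XN-\tilde AX\tilde A$. On the other hand,

$$(\partial^G_{A,t})^*\partial^G_{A,t}X=L_t^\dagger L_tX+XL_t^\dagger L_t-(L_tXL_t+L_t^\dagger XL_t^\dagger).$$

The expression in parentheses equals

$$\sum_{\nu,\nu'}2\cosh\big((\nu+\nu')/4\big)\,e^{it(\nu+\nu')}\tilde A^{[\nu]}X\tilde A^{[\nu']}.$$

By (2), its integral against $w$ is $\tilde AX\tilde A$. ∎

Let $U_tX=e^{itH}Xe^{-itH}$, which is unitary for the Hilbert–Schmidt product. The next identity is a version of the identifiability equation of Chen, Anshu and Nguyen (2025).

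**Lemma 2 (Commutator Identity).** *For every real $s$,*

$$\rho^{1/4}[\tilde A_G(s),V]\rho^{1/4}=2\pi\int w(t)^2\,U_{-t}\,\partial^G_{A,s+t}\Omega\,dt .$$

*Proof.* Let $\Phi(z)=\rho^{1/4}e^{-izH}\tilde A_G(s+z)e^{izH}\rho^{1/4}$. Direct substitution gives

$$i\Phi'(0)=\rho^{1/4}[\tilde A_G(s),V]\rho^{1/4},\qquad\Phi(t+i/4)-\Phi(t-i/4)=U_{-t}\,\partial^G_{A,s+t}\Omega .$$

The function $\Phi$ is a finite sum of exponentials $e^{i\nu z}$ with real $\nu$ and matrix coefficients. For one exponential, the two left-hand sides are $-\nu$ and $-2\sinh(\nu/4)e^{i\nu t}$. The second formula in (2) concludes the proof. ∎

### A.2 Three Analytic Estimates

Call two qubits adjacent if they lie in a common support $S_a$. Set

$$\Lambda=kd,\qquad q_{ij}=(2\Lambda)^{-\operatorname{dist}(i,j)},\qquad\lambda=8\beta\Lambda^3,\qquad\alpha=\frac1{2\lambda},$$

with $q_{ij}=0$ for qubits in different connected components. At most $\Lambda^r$ qubits lie at distance $r$ from a given one. The symmetric matrix $(q_{ij})$ therefore has row sums at most $2$, and hence operator norm at most $2$.

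The first estimate combines the bound of Lieb and Robinson (1972) with the imaginary-time expansion used by Arad et al. (2016).

**Lemma 3 (Locality).** *Let $G=H_\theta$ for any $\theta\in\Theta$. Let $A$ and $A'$ be Pauli operators on qubits $i$ and $j$. Then*

$$\|A_G(z)\|\le2\quad\text{if }|\operatorname{Im}z|\le2\alpha,\qquad\quad\|[A_G(z),A']\|\le8e^{\lambda|\operatorname{Re}z|}q_{ij}\quad\text{if }|\operatorname{Im}z|\le\alpha .$$

*Proof.* The commutator of $G$ with a Pauli string on $p$ qubits is a combination of strings on at most $p+k$ qubits. Its coefficients have total absolute value at most $2\beta dp$. The $l$-fold commutator of $G$ with $A$ thus has norm at most $(2\beta\Lambda)^l\,l!$. Summing the Taylor series gives $\|A_G(ix)\|\le2$ for real $|x|\le2\alpha$. Real-time evolution preserves the norm, which proves the first claim.

For the second claim, we may restrict to the component of $j$, since the commutator vanishes otherwise. Let $F(t)=[A_G(t),A']$ and $J(t)=\sum_{a:\,i\in S_a}\theta_a(E_a)_G(t)$. The Jacobi identity gives

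$$F'=i[J,F]-i[A_G(t),[J,A']],$$

and the first term generates a norm-preserving flow. Let $c_i(t)$ be the maximum of $\|F(t)\|$ over the three Paulis on qubit $i$. By the Leibniz rule, for $t\ge0$,

$$c_i(t)\le2\cdot\mathbf 1\{i=j\}+2\beta\sum_{a:\,i\in S_a}\sum_{l\in S_a}\int_0^tc_l(x)\,dx .$$

The double sum has at most $\Lambda$ terms, each with $q_{lj}\le2\Lambda q_{ij}$. Hence $c=\max_ic_i/q_{ij}^2$ satisfies $c(t)\le2+\lambda\int_0^tc$. Grönwall's inequality gives $\|F(t)\|\le2e^{\lambda|t|}q_{ij}^2$, and negative times are handled in the same way.

The function $F(z)/\cosh(\lambda z)$ therefore has norm at most $4q_{ij}^2$ on the real axis. It has norm at most $8$ for $|\operatorname{Im}z|\le2\alpha$, where $|\cosh(\lambda z)|\ge\cos1>1/2$. By the three-lines theorem, its norm is at most $8q_{ij}$ for $|\operatorname{Im}z|\le\alpha$. ∎

The second estimate says that a local operator cannot nearly annihilate a Gibbs state. Bounds of this kind go back to Anshu et al. (2021). We give a short proof by interpolation.

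**Lemma 4 (Local Faithfulness).** *Let $B$ be a linear combination of at most $d$ Pauli strings, all supported in one set of at most $\Lambda$ qubits. Then*

$$\|\rho^{1/8}B\rho^{3/8}\|_2\ge(d\,4^\Lambda)^{-\lambda}\|B\| .$$

*Proof.* Consider the norm $N(X)=\|\rho^{\alpha/4}X\rho^{3\alpha/4}\|_{1/\alpha}$, which satisfies $N(I)=1$. Let $Q$ and $Q'$ be Pauli strings on the given set. Applying Lemma 3 for $H$ to each of their factors gives

$$N(QXQ')\le\|\rho^{\alpha/4}Q\rho^{-\alpha/4}\|\;N(X)\;\|\rho^{-3\alpha/4}Q'\rho^{3\alpha/4}\|\le4^\Lambda N(X).$$

Let $b_Q$ be the coefficient of $Q$ in $B$. The average of $Q'QBQ'$ over all strings $Q'$ on the set is $b_QI$. Hence $|b_Q|\le4^\Lambda N(B)$, and $\|B\|\le d\,4^\Lambda N(B)$.

The function $z\mapsto\rho^{z/4}B\rho^{3z/4}$ has operator norm $\|B\|$ on $\operatorname{Re}z=0$. It has Hilbert–Schmidt norm $\|\rho^{1/8}B\rho^{3/8}\|_2$ on $\operatorname{Re}z=1/2$. The three-lines theorem for Schatten norms (see Beigi, 2013), applied at $z=\alpha$, gives

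$$N(B)\le\|B\|^{1-2\alpha}\,\|\rho^{1/8}B\rho^{3/8}\|_2^{2\alpha}.$$

Combine the two bounds and use $1/(2\alpha)=\lambda$. ∎

The third estimate undoes the Gaussian filter.

**Lemma 5 (Deconvolution).** *Let $y$ be entire. Suppose that $|y(z)|\le b_1e^{\lambda|\operatorname{Re}z|}$ for $|\operatorname{Im}z|\le\alpha$, and that $|(f*y)(s)|\le b_2e^{\lambda|s|}$ for real $s$. Then, for every $R\ge1$,*

$$|y(0)|\le Ce^{\lambda^2}\big(\alpha^{-1}e^{-\alpha R}\,b_1+e^{2R^2}b_2\big).$$

*Proof.* Let $\psi(z)=e^{-z^2/4}y(z)$ and $\hat\psi(\nu)=\int\psi(t)e^{-i\nu t}dt$. Shifting the contour by $\pm i\alpha$ gives $|\hat\psi(\nu)|\le Ce^{\lambda^2}b_1e^{-\alpha|\nu|}$.

Completing the square gives

$$\int e^{-(t-x)^2/4}\psi(x)\,dx=\sqrt{2\pi}\,e^{-t^2/8}(f*y)(t/2).$$

The left-hand side has Fourier transform $2\sqrt\pi e^{-\nu^2}\hat\psi(\nu)$. The right-hand side has $L^1$ norm at most $Ce^{\lambda^2}b_2$. Hence $|\hat\psi(\nu)|\le Ce^{\lambda^2}b_2e^{\nu^2}$.

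In the inversion formula $y(0)=\frac1{2\pi}\int\hat\psi$, use the first bound for $|\nu|>R$ and the second for $|\nu|\le R$. ∎

### A.3 Proof of Theorem 2

Let $\mathcal E=\langle\Omega,P(1+P)^{-1}\Omega\rangle$. For $x\ge0$, we have $1-e^{-\tau x}\ge\min\{\tau,1\}\,x/(1+x)$. Theorem 1 and Lemma 1 therefore give $\langle v,g(\theta)\rangle\ge\min\{\tau,1\}\,\mathcal E$. It suffices to prove

$$\sqrt{\mathcal E}\ \ge\ e^{-C\beta^6}\,\frac{\|v\|}{\Gamma},\qquad\text{where }\ \Gamma=1+\min\{\sqrt n,\ n\|v\|\}.\tag{3}$$

Let $u_i=\sum_{a:\,i\in S_a}|v_a|$. By Cauchy–Schwarz, $\sum_iu_i^2\le\Lambda\|v\|^2$. For a Pauli $A$ on qubit $i$, set

$$B_A=[A,V]=2\sum_{a:\ E_aA=-AE_a}v_a\,AE_a .$$

This is a combination of at most $d$ distinct Pauli strings, each on at most $k$ qubits. They are all supported in the union of the $S_a$ containing $i$, which has at most $\Lambda$ qubits. The coefficients have total absolute value at most $2u_i$, so $\|B_A\|\le2u_i$.

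Moreover, $\|B_A\|^2\ge2^{-n}\operatorname{tr}(B_A^\dagger B_A)$, and every $E_a$ anticommutes with some $A$. Thus

$$4\|v\|^2\le\sum_A\|B_A\|^2\le12\Lambda\|v\|^2 .\tag{4}$$

We will apply Lemma 5 to the entire function

$$y(z)=\sum_A\big\langle B_A\Omega,\ \rho^{1/4}[A_G(z),V]\rho^{1/4}\big\rangle .$$

**Step 1: the value at zero.** By Lemma 4 and (4),

$$y(0)=\sum_A\|\rho^{1/8}B_A\rho^{3/8}\|_2^2\ge e^{-C\beta}\|v\|^2 .\tag{5}$$

**Step 2: growth in the strip.** Let $A$ act on qubit $i$ and let $|\operatorname{Im}z|\le\alpha$. Lemma 3 and the Leibniz rule give

$$\|[A_G(z),V]\|\le8e^{\lambda|\operatorname{Re}z|}\sum_jq_{ij}u_j .$$

By Hölder's inequality, both $\|X\Omega\|_2$ and $\|\rho^{1/4}X\rho^{1/4}\|_2$ are at most $\|X\|$. Hence

$$|y(z)|\le48e^{\lambda|\operatorname{Re}z|}\sum_{i,j}u_iq_{ij}u_j\le Ce^{\lambda|\operatorname{Re}z|}\|v\|^2 .\tag{6}$$

**Step 3: almost orthogonality.** For real $s$, let $W_s=\sum_A(\partial^H_{A,s})^*(B_A\Omega)$. We claim that

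$$\|W_s\|_2^2\le Ce^{\lambda^2+\lambda|s|}\|v\|^2 .\tag{7}$$

Fix $A$ on qubit $i$ and $A'$ on qubit $j$. Abbreviate $L=L^H_A(s)$, $L'=L^H_{A'}(s)$ and $B=B_A$. Since $L'\Omega=\Omega L'^\dagger$, all matrices $X,Y$ satisfy

$$\partial^H_{A',s}(X\Omega Y)=[L',X]\,\Omega Y+X\Omega\,[L'^\dagger,Y].$$

Applying this to $(\partial^H_{A,s})^*(B\Omega)=L^\dagger B\Omega-B\Omega L$ gives

$$\partial^H_{A',s}(\partial^H_{A,s})^*(B\Omega)=[L',L^\dagger B]\,\Omega-[L',B]\,\Omega L-B\Omega\,[L'^\dagger,L].\tag{8}$$

For real $x,x'$, we have $\|[A'_H(s+x'),A_H(s+x)]\|=\|[A'_H(x'-x),A]\|$. Integrating Lemma 3 against the Gaussian filters yields

$$\|[L',L^\dagger]\|=\|[L'^\dagger,L]\|\le Ce^{\lambda^2}q_{ij}.$$

Every string in $B$ acts on at most $k$ qubits, all within distance one of $i$. The same lemma and the Leibniz rule thus yield

$$\|[L',B]\|\le Ce^{\lambda^2+\lambda|s|}u_iq_{ij}.$$

So (8) has Hilbert–Schmidt norm at most $Ce^{\lambda^2+\lambda|s|}u_iq_{ij}$, and

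$$\|W_s\|_2^2=\sum_{A,A'}\big\langle B_{A'}\Omega,\ \partial^H_{A',s}(\partial^H_{A,s})^*(B_A\Omega)\big\rangle\le Ce^{\lambda^2+\lambda|s|}\sum_{i,j}u_iq_{ij}u_j .$$

This proves (7). No decay of correlations in $\rho$ was used.

**Step 4: returning to the model Hamiltonian.** Let

$$W_{s,t}=\sum_A(\partial^G_{A,s+t})^*\,U_t(B_A\Omega).$$

If $G$ is replaced with $H$, this sum becomes exactly $U_tW_s$, whose norm does not depend on $t$. To bound the cost of that replacement, Duhamel's formula gives $\|A_G(x)-A_H(x)\|\le2\min\{1,|x|\,\|V\|\}$ for real $x$. Since $\|V\|\le\sqrt{dn}\,\|v\|$,

$$\|L^G_A(s+t)-L^H_A(s+t)\|\le C(1+|s|+|t|)\min\{1,\sqrt n\,\|v\|\}.$$

By (4), $\sum_A\|B_A\|\le C\sqrt n\,\|v\|$. Together with (7), these bounds give

$$\|W_{s,t}\|_2\le Ce^{\lambda^2+\lambda|s|}(1+|t|)\,\Gamma\,\|v\| .\tag{9}$$

**Step 5: the filtered function.** By Lemma 2,

$$(f*y)(s)=2\pi\int w(t)^2\sum_A\big\langle U_t(B_A\Omega),\ \partial^G_{A,s+t}\Omega\big\rangle\,dt .$$

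Split the last occurrence of $\Omega$ as $\Omega_0+\Omega_1$, with $\Omega_0=(1+P)^{-1}\Omega$ and $\Omega_1=P\Omega_0$. These satisfy

$$\langle\Omega_0,P\Omega_0\rangle+\|\Omega_1\|_2^2=\mathcal E .$$

For $\Omega_0$, use Cauchy–Schwarz, (4), the inequality $w(t)\le e^{2\pi|s|}w(s+t)$ and Lemma 1. Its contribution is at most

$$C\|v\|\Big(\int w(t)\sum_A\|\partial^G_{A,s+t}\Omega_0\|_2^2\,dt\Big)^{1/2}\le Ce^{\pi|s|}\|v\|\sqrt{\mathcal E}.$$

The contribution of $\Omega_1$ is $2\pi\int w(t)^2\langle W_{s,t},\Omega_1\rangle\,dt$, which we bound with (9). Since $\lambda\ge\pi$, we obtain

$$|(f*y)(s)|\le Ce^{\lambda^2+\lambda|s|}\,\Gamma\,\|v\|\sqrt{\mathcal E}.\tag{10}$$

**Step 6: conclusion.** Insert (5), (6) and (10) into Lemma 5. For every $R\ge1$,

$$e^{-C\beta}\|v\|^2\le C\lambda e^{\lambda^2-R/(2\lambda)}\|v\|^2+Ce^{2\lambda^2+2R^2}\,\Gamma\,\|v\|\sqrt{\mathcal E}.$$

Recall that $\lambda=8\beta\Lambda^3$. Take $R=C'\beta^3$, with $C'=C'(k,d)$ large enough that the first term on the right is at most half of the left-hand side. Rearranging gives (3). ∎

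### A.4 Proof of Theorem 3

Let $r_t=\|\theta_t-\theta^*\|$, and let $\mathbb E_t$ denote expectation conditional on the past. Projection onto $\Theta$ does not increase the distance to $\theta^*$, so

$$\mathbb E_t\,r_{t+1}^2\le r_t^2-2\eta_t\langle\theta_t-\theta^*,g(\theta_t)\rangle+\eta_t^2\kappa^2S/4 .\tag{11}$$

**(a)** By Theorem 2, the inner product is at least $\kappa r_t^2/(2n)$. Hence

$$\mathbb E\,r_{t+1}^2\le\frac t{t+2}\,\mathbb E\,r_t^2+\frac{n^2S}{(t+2)^2}.$$

Multiplying by $(t+1)(t+2)$ and summing gives $T(T+1)\,\mathbb E\,r_T^2\le Tn^2S$. Finally, $m\le dn$.

**(b)** Index the second phase from $t_0$. Part (a) gives $\mathbb E\,r_{t_0}^2\le S/(t_0+1)$. The inner product in (11) is always nonnegative, so $r_t^2+S/(t+1)$ is a nonnegative supermartingale.

Let $\zeta$ be the first $t\ge t_0$ with $r_t>1/n$. The maximal inequality gives

$$\mathbb P(\zeta<\infty)\le\frac{2n^2S}{t_0+1}\le\frac1{40}.$$

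On the event $\{\zeta>t\}$, Theorem 2 bounds the inner product from below by $\kappa r_t^2/2$. So $x_t=\mathbb E[r_t^2\,\mathbf 1\{\zeta\ge t\}]$ satisfies

$$x_{t+1}\le\frac t{t+2}\,x_t+\frac S{(t+2)^2}.$$

The same summation as in (a) gives $x_t\le S/(t+1)$. At the final time, Markov's inequality then yields $\mathbb P(r_t>\varepsilon,\ \zeta\ge t)\le1/40$. The total failure probability is at most $1/20$.

The number of steps is $O(n^4S+S/\varepsilon^2)$, where $S=O(n/\kappa^2)$. Each step uses two copies.

**(c)** It suffices to implement $K_\theta$ to diamond-norm error $\xi=1/(20T)$, because errors add over the steps. We use two published results.

- The controlled unitary $e^{ixG}$ can be implemented to error $\delta$ with a number of gates polynomial in $n,\beta,|x|$ and $\log(1/\delta)$ (Low and Chuang, 2019).
- Given block-encodings of its Hamiltonian and jump operators, a Lindblad evolution can be simulated to diamond-norm error $\delta$. The cost is polynomial in the evolution time, the number of jumps, the normalizations and $\log(1/\delta)$ (Li and Wang, 2023).

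Our jump operators are the $L_A$, and the Hamiltonian part is $\sum_A(M_A-M_A^\dagger)/(2i)$. It remains to block-encode $L_A$ and $M_A$. We have

$$L_A=\int f(x-i/4)A_G(x)\,dx,\qquad M_A=\iint\mu(x,x')A_G(x)A_G(x')\,dx\,dx',$$

where $\mu$ is defined by

$$\iint\mu(x,x')e^{i(\nu x+\nu'x')}dx\,dx'=\frac{e^{(\nu-\nu')/4-(\nu^2+\nu'^2)/2}}{1+e^{(\nu+\nu')/2}} .$$

The right-hand side is analytic with Gaussian decay for $|\operatorname{Im}\nu|,|\operatorname{Im}\nu'|\le1$. Hence $|\mu(x,x')|\le Ce^{-|x|-|x'|}$.

Replace both integrals with Riemann sums of mesh $1/J$, truncated to $[-J,J]$ in each variable, where $J\ge4\beta m$. All frequencies that occur have absolute value at most $2\beta m$. By Poisson summation and the tail bounds, each frequency multiplier changes by at most $Ce^{-J}$. Bounding matrix entries in an eigenbasis of $G$ shows that $L_A$ and $M_A$ change by at most $C4^ne^{-J}$ in operator norm.

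Error $\delta$ is therefore reached with $J=O(\beta n+\log(1/\delta))$. Each Riemann sum is a linear combination of $O(J^2)$ efficiently implementable unitaries with total weight $O(1)$, which provides the block-encodings. Taking $\delta$ inverse polynomial in $n$, $1+\tau$ and $T$ completes the proof. ∎

### A.5 Proof of Theorem 4

Apply Theorem 1 to the channel $K(X)=\operatorname{tr}(X)\,\sigma$. Its contrastive gradient is $\nabla\Psi(\theta)-\nabla\Psi(\theta^*)$, and $\widetilde K$ is the orthogonal projection onto $\sigma^{1/2}$. Since $P\sigma^{1/2}=0$, we have $1-\widetilde K\succeq P(1+P)^{-1}$. By (3), for all $\theta,\theta^*\in\Theta$,

$$\langle v,\nabla\Psi(\theta)-\nabla\Psi(\theta^*)\rangle\ge\mathcal E\ge\kappa_0\|v\|^2/\Gamma^2,\qquad\kappa_0=e^{-C\beta^6}.$$

As $v\to0$, we have $\Gamma\to1$. Hence $\nabla^2\Psi\succeq\kappa_0I$ in the interior of $\Theta$, and on all of $\Theta$ by continuity.

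For the second claim, let $\bar e$ be the average of $N$ independent copies of $\hat e(\rho)$. Its mean is $-\nabla\Psi(\theta^*)$. Let $\hat\theta$ minimize $\Psi(\theta)+\langle\theta,\bar e\rangle$ over $\Theta$. Strong convexity and first-order optimality give

$$\kappa_0\|\hat\theta-\theta^*\|\le\|\bar e+\nabla\Psi(\theta^*)\|.$$

Therefore $\mathbb E\|\hat\theta-\theta^*\|^2\le3^km/(\kappa_0^2N)$, and $m\le dn$ concludes the proof. ∎
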